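\documentclass[10pt]{article}
\usepackage[margin=2.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\ep}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Dimension-free Joint Block Diagonalization\\ of Hermitian Matrices under an Eigengap}
\author{Claude}
\date{Autonomous unpublished manuscript}

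\begin{document}
\maketitle

\begin{abstract}
The matrices that commute with Hermitian $A_1,\dots,A_m\in\C^{n\times n}$ form the kernel of the double commutator $\Delta=\sum_i[A_i,[A_i,\cdot\,]]$. This kernel is a $*$-algebra, and it determines the finest joint block diagonalization. We prove that this structure persists when $\Delta$ merely has an eigengap. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\Delta$, and suppose that $\ep=\mu_k/\mu_{k+1}$ is below an absolute constant. Then, after the matrices are bordered by $O(\ep n)$ zero rows and columns, the span of the first $k$ eigenvectors is within $O(\sqrt\ep)$ of a $*$-algebra of dimension exactly $k$. The constants do not depend on $n$, $m$, $k$ or the block sizes, and the $A_i$ need not almost commute. The exponent is optimal, and the bordering cannot be avoided. The proof is a deterministic algorithm, polynomial in exact arithmetic with exact eigendecompositions, that finds almost orthogonal blocks one at a time, with residuals of optimal order. We apply the theorem to approximate common eigenvectors, to unital quantum channels that are almost idempotent on $L^2$, and to operator-norm approximate representations of Kazhdan groups.
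\end{abstract}

\noindent\emph{Keywords:} Joint block diagonalization, Approximate commutant, Eigengap, Almost commuting matrices, Vector-wise algorithm, Almost idempotent channels

\noindent\emph{2020 MSC:} 15A27, 15A45, 15A60, 46L07, 65F15

\section{Introduction}

A family of Hermitian matrices splits into common diagonal blocks exactly when some non-scalar matrix commutes with all of its members. For Hermitian $A_1,\dots,A_m\in M_n$, the commuting matrices form the kernel of the positive semidefinite operator
\begin{equation}\label{eq:Delta}
\Delta X=\sum_{i=1}^m[A_i,[A_i,X]],\qquad \ip{X}{\Delta X}=\sum_{i=1}^m\fn{[A_i,X]}^2=:\D(X).
\end{equation}
This kernel is closed under products and adjoints, which gives the following classical description; see, e.g., \cite{MKKK}.

\begin{theorem}[Artin--Wedderburn]\label{thm:AW}
There is a unitary matrix $U$ such that
\[
U^*A_iU=\bigoplus_\alpha I_{d_\alpha}\otimes B_{i,\alpha},\qquad
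U^*(\ker\Delta)U=\bigoplus_\alpha M_{d_\alpha}\otimes I_{n_\alpha}.
\]
\end{theorem}

Thus the family has $d_\alpha$ copies of an irreducible block of size $n_\alpha$, and joint diagonalization is the case in which every $n_\alpha$ equals one. Decompositions of this kind are used in source separation \cite{CS}, in symmetry reduction of semidefinite programs \cite{MKKK}, and in the study of long-lived states of open quantum systems \cite{MGLG}. For noisy data the kernel typically consists of the scalars alone. What one can observe is a gap among the eigenvalues $0=\mu_1\le\dots\le\mu_{n^2}$ of $\Delta$:
\begin{equation}\label{eq:gap}
\mu_{k+1}>0,\qquad \ep:=\mu_k/\mu_{k+1}\le\ep_0. \tag{G}
\end{equation}
Let $E$ be the span of the first $k$ eigenvectors. We ask whether \eqref{eq:gap}, with an absolute constant $\ep_0$, forces $E$ to be close to an algebra and the $A_i$ to be close to the form in Theorem \ref{thm:AW}.

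The question is suggested by the vector-wise joint diagonalization of Li, Lu and Yu \cite{LLY}. For a pair of almost commuting matrices, they minimize
\begin{equation}\label{eq:L}
\mathcal L(v)=\sum_i\|A_iv-\ip{v}{A_iv}v\|^2,\qquad \|v\|=1,
\end{equation}
one vector at a time. They require the vectors to be only almost orthogonal, and they finish with an orthogonal Procrustes step. Their analysis starts from a hidden commuting pair whose joint eigenvalues are separated by more than the noise, and their stability bound grows with $n$. Large commutators are left as an open direction. Since $\mathcal L(v)=\frac12\D(vv^*)$, the eigenvalue problem for $\Delta$ is the linear relaxation of their problem. Condition \eqref{eq:gap} can be checked from the data and does not mention commutators of the $A_i$.

The available approximate results do not answer the question. Lin's theorem \cite{Lin}, with the optimal exponent of Kachkovskiy and Safarov \cite{KS}, is dimension-free, but it concerns two almost commuting matrices and fails for three \cite{Dav}. He and Kressner \cite{HK} treat families close to commuting ones, with an error amplification polynomial in $n$. Maehara and Murota \cite{MM} use the low eigenspace of $\Delta$ and diagonalize a random element of it. Their error bound involves the eigenvalue gaps of that element, which shrink as the number of blocks grows. For graph Laplacians, Lee, Oveis Gharan and Trevisan \cite[Theorem 4.10]{LOT} obtain $(1-3\delta)k$ disjointly supported functions of low energy when the eigenvalues of index $(1+\delta)k$ and $k$ have ratio at least $c\,\delta^{-9}\log^2k$.

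The closest earlier result is due to Kitaev \cite{Kit}. He proves, with universal constants, that a unital completely positive map that is almost idempotent in the completely bounded norm factors approximately through a $C^*$-algebra. An eigengap is an $L^2$ condition and gives no such norm bound. For example, a quantum expander with few Kraus operators is close to the completely depolarizing channel on $L^2$, but far from it in the completely bounded norm.

In this work we answer the question affirmatively. Our first contribution is Theorem \ref{thm:main}. Under \eqref{eq:gap}, it gives an algebra $\cA=\bigoplus M_{d_\alpha}\otimes I_{n_\alpha}$ with $\sum d_\alpha^2=k$, matrices $B_i=\bigoplus I_{d_\alpha}\otimes B_{i,\alpha}$, and a contraction $J$ such that
\[
\sum_i\fn{(A_iJ-JB_i)x}^2\le C\mu_k\fn x^2,\qquad
\fn{(J^*J-I)x}\le C\sqrt\ep\,\fn x\qquad(x\in\cA).
\]
The constant $C$ is absolute. Taking for $x$ the projection onto one block shows that every block is accurate, however small it is compared with the others.

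Our second contribution is the stability of the commutant (Theorem \ref{thm:alg}). Under \eqref{eq:gap}, the space $E$ is within $C\sqrt\ep$ of a $k$-dimensional $*$-subalgebra of $M_{n'}$, where $n\le n'\le(1+C\ep)n$. Proposition \ref{prop:sharp} shows that the exponent is optimal and that $n'=n$ is impossible in general. In particular, the almost orthogonal vectors of \cite{LLY} cannot always be traded for an orthonormal basis. A similar enlargement of the space occurs in the theorem of Gowers and Hatami \cite{GH}.

Our third contribution consists of three consequences. Under \eqref{eq:gap}, we locate all unit vectors with $\mathcal L(v)\le\ep_0\mu_{k+1}$. We prove an $L^2$ counterpart of Kitaev's theorem for unital channels. We also show that the approximate commutant of an operator-norm approximate representation of a Kazhdan group is close to an algebra.

The main new idea is Lemma \ref{lem:key}. After a short heat flow, every bounded block matrix acts on $E$ by multiplication almost without leaving $E$, uniformly in the number of blocks. This converts the $L^2$ hypothesis into an operator-norm functional calculus on $E$. Minimal projections are then found by decreasing a trace, and they are assembled by a Procrustes step that resets the error. The scheme of adding one projection at a time and then reducing the error is taken from \cite{Kit}, although the individual steps are different. Correcting a set by a Markov operator with a spectral gap appears in Kun's work on sofic approximations \cite{Kun}.

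Section \ref{sec:low} analyzes the space $E$. Section \ref{sec:algo} gives the algorithm and Section \ref{sec:error} its error analysis. The applications are in Section \ref{sec:app}.

\medskip
\noindent\textbf{Notations.}
\begin{itemize}
\item $M_n=\C^{n\times n}$ carries the inner product $\ip XY=\tr X^*Y$ and the Frobenius norm $\fn\cdot$, in which all distances between matrices are measured. The operator norm is $\|\cdot\|$. We write $|X|=(X^*X)^{1/2}$, and $X_\pm$ for the positive and negative parts of a Hermitian $X$.
\item $\Pi$ is the orthogonal projection onto $E$, and $\Pi_F$ the one onto a subspace $F$. The space $E$ contains $I$ and is closed under adjoints. A $*$-subalgebra need not contain the identity matrix.
\item A \emph{block matrix} is a rectangular array with entries in $M_n$. Linear maps on $M_n$ act on it entrywise, and $\D$ is summed over its entries. $E^r$ denotes the block columns of length $r$ with entries in $E$.
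\item $C$ and $O(\cdot)$ refer to absolute constants, and $\ep_0$ is chosen small in terms of them. We put $\eta=\sqrt\ep$. For block matrices, $Y\approx Y'$ means $\fn{Y-Y'}\le C\eta$. For operators between the spaces $E^r$, the symbol $O(\eta)$ refers to the operator norm.
\end{itemize}

\section{Analysis of the low eigenspace}\label{sec:low}

In Sections \ref{sec:low} and \ref{sec:algo} we assume \eqref{eq:gap} and rescale the $A_i$ so that $\mu_{k+1}=1$ and $\mu_k=\ep$. Then
\begin{equation}\label{eq:basic}
\fn{Y-\Pi Y}^2\le\D(Y)\quad(Y\in M_n),\qquad
\D(X)\le\ep\fn X^2,\quad\fn{\Delta X}\le\ep\fn X\quad(X\in E).
\end{equation}
We call a block matrix $Y$ \emph{low} if $\fn Y\le C$ and $Y\approx\Pi Y$. By \eqref{eq:basic}, this holds if $\fn Y\le C$ and $\D(Y)\le C\ep$.

If $X$ is Hermitian and $f$ is $1$-Lipschitz, then computing in an eigenbasis of $X$ gives the first of the inequalities
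\begin{equation}\label{eq:lip}
\D(f(X))\le\D(X),\qquad \D(|X|)+\D(|X^*|)\le2\D(X).
\end{equation}
The second holds for every $X$, by the first applied to $\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$; cf.\ \cite{AY}. We will often combine it with the identity
\begin{equation}\label{eq:mod}
\fn{b\,|X^*|}=\fn{bX}\qquad(b,X\in M_n).
\end{equation}

\subsection{Approximate multipliers}

Let $\partial_iX=[A_i,X]$. Each $\partial_i$ is a self-adjoint derivation, and $\Delta=\sum\partial_i^2$. The map $e^{-s\partial_i^2}$ is a Gaussian average of conjugations by $e^{\mathrm i\tau A_i}$. By the Trotter formula, $e^{-s\Delta}$ is therefore a limit of averages of unitary conjugations. It preserves the trace and positivity, and it does not increase the operator norm of any block matrix. We set
\[
\Phi=e^{-t\Delta},\qquad t=\log(1/\ep).
\]
If $\ep=0$, we take $\Phi=\Pi$. Then $E$ is an algebra, and \eqref{eq:Phi} and Lemma \ref{lem:key} hold with zero error. In general, the spectral theorem gives
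\begin{equation}\label{eq:Phi}
\fn{\Phi Y-\Pi Y}\le\eta\fn Y,\qquad \D(\Phi Y)\le\ep\fn Y^2.
\end{equation}

\begin{lemma}\label{lem:key}
For every $r\times r'$ block matrix $a$ and every $X\in E^{r'}$,
\[
\fn{\Phi(a)X-\Pi(aX)}\le7\eta\,\|a\|\,\fn X.
\]
\end{lemma}

\begin{proof}
Assume $\|a\|=\fn X=1$. Put $a_s=e^{-s\Delta}a$ and $Y_s=a_sX$, so that $\|a_s\|\le1$ and $\fn{Y_s}\le1$. The Leibniz rule gives
$(\partial_i^2a)X=\partial_i^2(aX)-2\partial_i(a\,\partial_iX)+a\,\partial_i^2X$.
Hence, for every block column $W$,
\begin{equation}\label{eq:flow}
\ip{W}{\dot Y_s}=-\ip{\Delta W}{Y_s}+2\sum_i\ip{\partial_iW}{a_s\partial_iX}-\ip{W}{a_s\Delta X}.
\end{equation}
No derivative of $a_s$ occurs in the last two terms.

For a unit vector $W\in E^r$, the right side is at most $4\ep$ in modulus by \eqref{eq:basic}. Therefore $\fn{\Pi Y_t-\Pi Y_0}\le4\ep\log(1/\ep)\le3\eta$.

Next take $W=W_s:=Y_s-\Pi Y_s$. Since $\fn{W_s}^2\le\D(W_s)$, we obtain
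\[
\frac{d}{ds}\fn{W_s}^2\le-2\D(W_s)+6\eta\,\D(W_s)^{1/2}\le-\D(W_s)+9\ep\le-\fn{W_s}^2+9\ep.
\]
Thus $\fn{W_t}^2\le e^{-t}+9\ep=10\ep$. Adding the two bounds proves the lemma.
\end{proof}

For an $r\times r'$ block matrix $a$, define $L(a):E^{r'}\to E^r$ by $L(a)X=\Pi(aX)$. Then $L(a^*)=L(a)^*$, $\|L(a)\|\le\|a\|$, and $L$ preserves positivity. For a linear map $V:E^{r'}\to E^r$, we write $a\sim V$ if $\|a\|\le C$ and
\[
aX\approx VX,\qquad a^*Y\approx V^*Y\qquad\text{for all unit }X\in E^{r'},\ Y\in E^r.
\]
In that case $L(a)=V+O(\eta)$.

\begin{lemma}\label{lem:rules}
Let $a\sim V$ and $b\sim W$. The following hold whenever the sizes match, with constants independent of these sizes.
\begin{enumerate}[(i)]
\item $a^*\sim V^*$, $a\pm b\sim V\pm W$, $ab\sim VW$, and $(a,b)\sim(V,W)$.
\item If $a$ and $V$ are Hermitian and $f\in C_c^\infty(\mathbb R)$ is fixed, then $f(a)\sim f(V)$, uniformly over translates of $f$.
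\item If $a_j\sim V_j$ with a common constant, then $\diag(a_j)\sim\diag(V_j)$ with the same constant.
\item If $Y$ is low, then $aY\approx V\Pi Y$, where $V$ acts on each block column. Moreover, $aY$ and $Ya$ are low.
\item If $\|c\|\le C$, then $\Phi(c)\sim L(c)$. In particular, $\Phi(c)Y\approx\Pi(cY)$ for low $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For products, write $abX-VWX=a(bX-WX)+(a-V)WX$. For (ii), use Fourier inversion and
\[
e^{\mathrm i\tau a}X-e^{\mathrm i\tau V}X=\mathrm i\int_0^\tau e^{\mathrm i(\tau-s)a}(a-V)e^{\mathrm isV}X\,ds.
\]
Claims (iii) and (iv) follow by adding squared norms over entries and over columns, respectively, and by writing $Ya=(a^*Y^*)^*$. Claim (v) is Lemma \ref{lem:key}, and the remaining claims are immediate.
\end{proof}

Each use of (i) or (ii) increases the constant. Rule (v) has no hypothesis beyond boundedness, so it resets the constant.

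\subsection{Atoms}

We now construct approximate minimal projections. We first describe the corners of $E$.

\begin{lemma}\label{lem:corner}
Let $0\preceq p,p'\preceq I$, and let $p\sim Q$ and $p'\sim Q'$, where $Q,Q'$ are orthogonal projections of $E$. Let $F=F(p,p')\subset E$ be spanned by the eigenvectors of $S:Y\mapsto\Pi(pYp')$ with eigenvalue at least $1/2$. Then $pYp'\approx\Pi_FY$ for all low $Y\in M_n$, and $pY\approx Y\approx Yp'$ for all unit $Y\in F$.
\end{lemma}

\begin{proof}
The operator $S$ is positive semidefinite on $E$. For low $Y$, Lemma \ref{lem:rules} shows that $pYp'$ is low, that $p^2Y\approx pY$, and that $Yp'^2\approx Yp'$. So for unit $Y\in E$ we have $S^2Y\approx p^2Yp'^2\approx pYp'\approx SY$. Hence $S=\Pi_F+O(\eta)$, which gives the first claim. For unit $Y\in F$, it follows that $pY\approx p^2Yp'\approx pYp'\approx Y$, and likewise on the right.
\end{proof}

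An \emph{atom} is a triple $(p,Q,\xi)$, where $0\preceq p\preceq I$, $Q\ne0$ is an orthogonal projection of $E$, and $\xi\succeq0$ has $\fn\xi=1$, such that
\begin{equation}\label{eq:atom}
p\sim Q,\qquad\D(\xi)\le2\ep,\qquad p\xi\approx\xi,\qquad
pYp\approx\ip\xi Y\xi\quad\text{for all low }Y\in M_n.
\end{equation}
The constants in \eqref{eq:atom} are those produced by the next lemma. They do not depend on its input $e$.

\begin{lemma}\label{lem:exist}
Let $0\preceq e\preceq I$, and let $Q_0\neq0$ be an orthogonal projection of $E$ with $\fn{eX-Q_0X}\le10^{-4}\fn X$ for all $X\in E$. Then there is an atom $(p,Q,\xi)$ with $\|(I-Q_0)Q\|\le1/10$.
\end{lemma}

\begin{proof}
Call $a\in M_n$ \emph{feasible} if $0\preceq a\preceq I$ and $\|Q_0L(a)Q_0\|\ge0.99$. The identity is feasible, and every feasible matrix has trace at least $0.99$. Given a feasible $a$, we construct either the required atom or a feasible matrix of trace at most $(\tr a)/1.04$. Starting from $a=I$, this ends after $O(\log 2n)$ rounds.

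Put $c=\Phi(eae)$ and $H=L(eae)$. Then $0\preceq c\preceq I$, $0\preceq H\preceq I$, $\tr c\le\tr a$, and $c\sim H$ by Lemma \ref{lem:rules}(v). The hypothesis gives $\|H-Q_0L(a)Q_0\|\le2\cdot10^{-4}$. Hence $\|H\|\ge0.98$ and $\|(I-Q_0)H\|\le2\cdot10^{-4}$. Let $G$ be the spectral subspace of $H$ for $[0.1,1]$. Every unit $X\in G$ is the image under $H$ of a vector of norm at most $10$, so
\begin{equation}\label{eq:G}
\fn{(I-Q_0)X}\le0.002.
\end{equation}
Consequently:
\begin{equation}\label{eq:feas}
\text{if $0\preceq a'\preceq I$ and $\ip X{a'X}\ge0.999$ for a unit $X\in G$, then $a'$ is feasible.}
\end{equation}

\emph{Step 1.} Suppose that $H$ has an eigenvalue $s\in[0.1,0.9]$. Fix functions $f_1,f_2\in C_c^\infty(\mathbb R)$ with values in $[0,1]$, as follows. The function $f_1$ is supported in $[-0.01,0.01]$, with $f_1(0)=1$. The function $f_2$ vanishes below $0.95$ and equals $1$ on $[0.98,1]$. By Lemma \ref{lem:rules}(ii) and \eqref{eq:feas}, both $f_1(c-sI)$ and $f_2(c)$ are feasible. Their supports are orthogonal, and
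\[
c\succeq0.09f_1(c-sI)+0.95f_2(c).
\]
So one of them has trace at most $(\tr a)/1.04$, and we start a new round.

\emph{Step 2.} Otherwise, fix $h\in C_c^\infty(\mathbb R)$ with values in $[0,1]$ that vanishes below $0.8$ and equals $1$ on $[0.9,1]$. Set $p=h(c)$ and $Q=h(H)$. Then $Q$ is a nonzero projection with $\ran Q\subset G$. Moreover, $p\sim Q$ and $\tr p\le1.25\tr a$.

Choose a unit $X\in\ran Q$ and put $\xi=|X^*|$. By \eqref{eq:lip} and \eqref{eq:mod}, we have $\D(\xi)\le2\ep$ and $p\xi\approx\xi$. Thus $\xi\approx p\xi p\approx\Pi_F\xi$, where $F=F(p,p)$. In particular $F\ne0$. If $\dim F=1$, then $(p,Q,\xi)$ is an atom by Lemma \ref{lem:corner}, and \eqref{eq:G} gives $\|(I-Q_0)Q\|\le1/10$.

\emph{Step 3.} Suppose that $\dim F\ge2$. Since $F$ is closed under adjoints, it contains orthonormal Hermitian matrices $Y_1,Y_2$. Let $Y=Y_1\cos\phi+Y_2\sin\phi$. The number $\fn{Y_+}$ is $1$-Lipschitz in $\phi$, and $Y$ changes sign from $\phi=0$ to $\phi=\pi$. So some multiple $\phi$ of $\pi/12$ gives $\fn{Y_+},\fn{Y_-}\ge1/2$.

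Let $R_\pm$ be the support projections of $Y_\pm$. By \eqref{eq:lip}, $Y_\pm$ are low. Also $pY_\pm\approx Y_\pm$, because $Y_\pm=\pm YR_\pm$ and $pY\approx Y$. Hence $Y_\pm\approx Q\Pi Y_\pm$, and there are unit vectors $X_\pm\in\ran Q$ with $X_\pm\approx Y_\pm/\fn{Y_\pm}$. For these,
\[
\ip{X_\pm}{pR_\pm p\,X_\pm}=\fn{R_\pm pX_\pm}^2\ge1-C\eta.
\]
By \eqref{eq:feas}, both matrices $pR_\pm p$ are feasible. Their traces add up to at most $\tr p^2\le1.25\tr a$. We start a new round with the one of smaller trace.
\end{proof}

Each atom determines a subspace of $\C^n$, which will carry one block.

\begin{lemma}\label{lem:flat}
For an atom $(p,Q,\xi)$, there are an orthogonal projection $P\in M_n$ of rank $r\ge1$ and a matrix $0\preceq g\preceq P$ such that
\[
r^{-1/2}P\approx\xi,\qquad\fn{g-P}^2\le C\ep r,\qquad\D(g)\le C\ep r.
\]
\end{lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz with $f(0)=0$. Then $f(\xi)$ is low by \eqref{eq:lip}. Since $f(\xi)=\xi b$ with $\|b\|\le1$, we have $pf(\xi)\approx f(\xi)$. By \eqref{eq:atom}, $f(\xi)\approx\gamma\xi$ for a scalar $\gamma$. Suppose that $f$ vanishes on a set of eigenvalues carrying at least half of $\tr\xi^2$. Restricting to these eigenvalues gives $|\gamma|\le C\eta$, and so $f(\xi)\approx0$.

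Choose $s>0$ such that the eigenvalues $\le s$ and the eigenvalues $\ge s$ each carry at least half of $\tr\xi^2$. The preceding observation applies to $(x-s)_+$ and to $\min\{x,(s-x)_+\}$. Their sum is $\dist(x,\{0,s\})$ for $x\ge0$. Hence $\xi\approx sP$, where $P$ is the spectral projection of $\xi$ for $(s/2,\infty)$. Comparing norms gives $|s\sqrt r-1|\le C\eta$.

Let $g=\psi(\xi/s)$, where $\psi(x)=\min\{1,(2x-1)_+\}$. Then $\fn{g-P}\le2\fn{\xi-sP}/s$, and $\D(g)\le8\ep/s^2$ by \eqref{eq:lip}.
\end{proof}

Call two atoms \emph{linked} if $F(p,p')\ne0$. This relation is symmetric and reflexive. For unlinked atoms, Lemma \ref{lem:corner} gives $pYp'\approx0$ for all unit $Y\in E$. Linked atoms are copies of each other, in the following sense.

\begin{lemma}\label{lem:link}
If $(p,Q,\xi)$ and $(p',Q',\xi')$ are linked, then there are a contraction $w\in M_n$ and an operator $W=QWQ'$ on $E$ such that
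\[
w\sim W,\qquad W^*W=Q'+O(\eta),\qquad WW^*=Q+O(\eta).
\]
\end{lemma}

\begin{proof}
We first observe that
\begin{equation}\label{eq:samemod}
Y\in E,\quad\fn Y=1,\quad pY\approx Y\qquad\Longrightarrow\qquad|Y^*|\approx\xi.
\end{equation}
Indeed, $|Y^*|$ is low, and $p|Y^*|p\approx|Y^*|$ by \eqref{eq:mod}. So $|Y^*|\approx\ip\xi{|Y^*|}\xi$ by \eqref{eq:atom}. The coefficient is nonnegative, and comparing norms shows that it is $1+O(\eta)$. The same statement holds for the second atom.

Take a unit $X\in F(p,p')$, and write $X=u|X|$ with $u$ unitary. By \eqref{eq:samemod} applied to $X^*$, we have $|X|\approx\xi'$. Set
\[
w=p\,\Phi(u)\,p',\qquad W=QL(u)Q',
\]
so that $w\sim W$. Lemma \ref{lem:rules}(v) gives
\[
w\xi'\approx p\,\Pi(u\xi')\approx pX\approx X,\qquad w^*X\approx p'\,\Pi(u^*X)\approx\xi'.
\]
Thus $w^*w\xi'\approx\xi'$. For any unit $Y\in\ran Q'$, \eqref{eq:mod} and \eqref{eq:samemod} now yield
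\[
\fn{(w^*w-I)Y}=\fn{(w^*w-I)|Y^*|}\le C\eta.
\]
Hence $W^*W=Q'+O(\eta)$. The argument for $WW^*$ is the same, starting from $X^*=u^*|X^*|$.
\end{proof}

\section{Block-wise joint diagonalization algorithm}\label{sec:algo}

We collect atoms one at a time in a block row $Z$. A new atom only has to be roughly orthogonal to the earlier ones, because the following Procrustes step restores the accuracy of the whole row. Fix $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(x)=x^{-1/2}$ on $[1/4,4]$ and $x\varphi(x)^2\le1$ for $x\ge0$.

\begin{lemma}\label{lem:proc}
Let $(p_j,Q_j,\xi_j)$, $1\le j\le N$, be atoms. Let $z$ be a $1\times N$ block row with $\|z\|\le2$ and $\fn{L(z)X}\ge\frac12\fn X$ for all $X\in\bigoplus_j\ran Q_j$. Put
\begin{equation}\label{eq:proc}
y=\Phi(z)\diag(p_1,\dots,p_N),\qquad Z=y\,\varphi(y^*y).
\end{equation}
Then $\|Z\|\le1$, and $Z\sim V$ for an operator $V:E^N\to E$ with $V^*V=\diag(Q_j)$. The constant is absolute.
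\end{lemma}

\begin{proof}
By Lemma \ref{lem:rules}, $y\sim T:=L(z)\diag(Q_j)$, and hence $Z\sim V:=T\varphi(T^*T)$. On $\bigoplus_j\ran Q_j$ the spectrum of $T^*T$ lies in $[1/4,4]$, and $T$ vanishes on the orthogonal complement. So $V^*V=\diag(Q_j)$. The bound on $\|Z\|$ follows from $x\varphi(x)^2\le1$.
\end{proof}

\medskip
\hrule
\smallskip
\noindent\textbf{Algorithm 1.} Block-wise joint diagonalization
\smallskip
\hrule
\smallskip
\noindent\textbf{Input:} Hermitian $A_1,\dots,A_m$ and an index $k$ satisfying \eqref{eq:gap}.
\begin{enumerate}[1.]
\item Diagonalize $\Delta$ and form $\Pi$ and $\Phi$. Let $N=0$, and let $Z$ be the empty row.
\item While $e=I-ZZ^*$ satisfies $\|L(e)\|>1/2$: increase $N$ by one, compute an atom $(p_N,Q_N,\xi_N)$ from $e$ as in Lemma \ref{lem:exist}, and replace $Z$ by the output of \eqref{eq:proc} for $z=(Z,p_N)$.
\item Choose a maximal set $\mathcal R\subset\{1,\dots,N\}$ of pairwise unlinked atoms. For each $j$, choose $\alpha(j)\in\mathcal R$ linked to $j$. Compute $w_j$ by Lemma \ref{lem:link} with $p=p_j$ and $p'=p_{\alpha(j)}$. Replace $Z$ by $Z\diag(w_j)$.
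\item For $\alpha\in\mathcal R$, compute $P_\alpha$ and $g_\alpha$ by Lemma \ref{lem:flat}. Let $\mathbf P=\diag(P_{\alpha(j)})$ and $\mathbf g=\diag(g_{\alpha(j)})$.
\end{enumerate}
\textbf{Output:} $\cK=\ran\mathbf P\subset(\C^n)^N$, the map $J=\Phi(Z\mathbf P)\,\mathbf g:\cK\to\C^n$, and $B_i=\diag(P_{\alpha(j)}A_iP_{\alpha(j)})$ on $\cK$.
\smallskip
\hrule
\medskip

\begin{proposition}\label{prop:Z}
The loop in Algorithm 1 stops with $N\le k$. After Step 3, we have $\|Z\|\le1$ and $Z\sim V$ for some operator $V$. Moreover, with $\mathbf p=\diag(p_{\alpha(j)})$, all low block matrices $Y$ of matching size satisfy
\begin{equation}\label{eq:Z}
ZZ^*Y\approx Y,\qquad Z^*ZY\approx\mathbf pY,\qquad\mathbf pZ^*Y\approx Z^*Y.
\end{equation}
\end{proposition}

\begin{proof}
We show that the conclusion of Lemma \ref{lem:proc} holds after every pass through the loop. It is vacuous for $N=0$. If it holds for the current $N$, then $0\preceq e\preceq I$ and $e\sim Q_0:=I-VV^*$. So the loop stops exactly when $Q_0=0$.

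If $Q_0\ne0$, then Lemma \ref{lem:exist} applies, because $C\eta\le10^{-4}$. It gives an atom $(p,Q,\xi)$ with $\|V^*Q\|\le1/10$. The row $z=(Z,p)$ has norm at most $\sqrt2$, and $L(z)=(V,Q)+O(\eta)$. For $X\in\bigoplus_j\ran Q_j$ and $X'\in\ran Q$,
\[
\fn{VX+X'}^2\ge0.9\,(\fn X^2+\fn{X'}^2).
\]
Thus Lemma \ref{lem:proc} applies again, and its constant does not depend on earlier passes. The rank of $V$ increases in every pass. Hence the loop stops with $N\le k$ and $VV^*=I$.

Step 3 replaces $V$ by $V\diag(W_j)$, with $W_j$ from Lemma \ref{lem:link}. Put $\mathbf Q=\diag(Q_{\alpha(j)})$, so that $\mathbf p\sim\mathbf Q$. The new operator satisfies
\[
V=V\mathbf Q,\qquad VV^*=I+O(\eta),\qquad V^*V=\mathbf Q+O(\eta).
\]
Now \eqref{eq:Z} follows from Lemma \ref{lem:rules}.
\end{proof}

\begin{remark}\label{rem:cost}
The construction in Lemma \ref{lem:exist} uses $Q_0$ only in its analysis. All tests in the algorithm compare eigenvalues, traces or norms with each other or with explicit numbers. There are at most $k\le n^2$ passes, each with $O(\log2n)$ rounds. The algorithm is therefore deterministic, and it uses a number of arithmetic operations, scalar function evaluations and Hermitian eigendecompositions of size at most $n^2$ that is polynomial in $n$ and $m$. (In \eqref{eq:proc}, compute $Z$ as $\varphi(yy^*)y$.) We regard these operations as exact.
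\end{remark}

\section{Error analysis}\label{sec:error}

\subsection{Accuracy of the blocks}

For $\alpha\in\mathcal R$, let $n_\alpha$ be the rank of $P_\alpha$, and let $d_\alpha$ be the number of indices $j$ with $\alpha(j)=\alpha$. After reordering,
\[
\cK=\bigoplus_\alpha\C^{d_\alpha}\otimes\C^{n_\alpha},\qquad B_i=\bigoplus_\alpha I_{d_\alpha}\otimes B_{i,\alpha}.
\]
We set $\cA=\bigoplus_\alpha M_{d_\alpha}\otimes I_{n_\alpha}$, which commutes with every $B_i$.

\begin{theorem}\label{thm:main}
There are absolute constants $\ep_0,C>0$ with the following property. Let $A_1,\dots,A_m\in M_n$ be Hermitian, and suppose that \eqref{eq:gap} holds for some $1\le k<n^2$. Then the output of Algorithm 1 satisfies $\|J\|\le1$ and $\sum_\alpha d_\alpha^2=k$. For all $x\in\cA$ and $X\in E$,
\begin{align}
&\sum_i\fn{(A_iJ-JB_i)x}^2\le C\mu_k\fn x^2,\label{eq:a}\\
&\fn{(J^*J-I)x}\le C\sqrt\ep\,\fn x,&&\fn{(JJ^*-I)X}\le C\sqrt\ep\,\fn X,\label{eq:b}\\
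&\dist(JxJ^*,E)\le C\sqrt\ep\,\fn x,&&\dist(X,J\cA J^*)\le C\sqrt\ep\,\fn X.\label{eq:c}
\end{align}
\end{theorem}

\begin{proof}
By scaling, we may assume $\mu_{k+1}=1$. We regard $J$ as a block row with $J=J\mathbf P$. It is a contraction because $Z$, $\mathbf P$ and $\mathbf g$ are.

An element $x\in\cA$ is a block matrix $(x_{jl}P_{\alpha(j)})$, where the scalars $x_{jl}$ vanish unless $\alpha(j)=\alpha(l)$. Write $x=x^0\mathbf P$ with $x^0=(x_{jl}I)$. Then $x^0$ commutes with $\mathbf P$ and $\mathbf g$, and multiplication by $x^0$ commutes with $\Phi$ and $\partial_i$. Also, $\fn x^2=\sum_{j,l}|x_{jl}|^2n_{\alpha(j)}$.

\emph{Step 1: $Z\cA Z^*$ is close to $E$.} Let $\fn x=1$. Applying Lemma \ref{lem:flat} and \eqref{eq:atom} to each entry, we see that $x$ is low and that $\mathbf px\approx x\approx x\mathbf g$. By Lemma \ref{lem:rules}(iv) and \eqref{eq:Z},
\begin{equation}\label{eq:s1}
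Zx\text{ and }ZxZ^*\text{ are low},\qquad Z^*Zx\approx x.
\end{equation}

\emph{Step 2: $E$ is close to $Z\cA Z^*$.} Let $X\in E$ be a unit vector. The block matrix $Z^*XZ$ is low, so $Y:=\Pi(Z^*XZ)\approx Z^*XZ$. By \eqref{eq:Z} and its adjoint,
\[
Y\approx\mathbf pY\mathbf p,\qquad X\approx ZYZ^*.
\]
Consider an entry $p_{\alpha(j)}Y_{jl}\,p_{\alpha(l)}$ of $\mathbf pY\mathbf p$. If $\alpha(j)\ne\alpha(l)$, the two atoms are unlinked, and the entry has Frobenius norm at most $C\eta\fn{Y_{jl}}$. Otherwise it is within $C\eta\fn{Y_{jl}}$ of a multiple of $P_{\alpha(j)}$, by \eqref{eq:atom} and Lemma \ref{lem:flat}. Adding the squared errors gives $x\in\cA$ with
\begin{equation}\label{eq:s2}
x\approx Y,\qquad\fn x\le C,\qquad X\approx ZxZ^*.
\end{equation}

\emph{Step 3: passing from $Z$ to $J$.} Let $\fn x=1$. Since $Zx$ is low, \eqref{eq:Phi} gives
\[
Jx=\Phi(Zx)\,\mathbf g\approx Zx\,\mathbf g\approx Zx.
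\]
Applying this to $x$ and to $x^*$ yields $JxJ^*\approx ZxJ^*=Z(Jx^*)^*\approx ZxZ^*$. Together with \eqref{eq:s1} and \eqref{eq:s2}, this proves \eqref{eq:c}.

Next, Lemma \ref{lem:rules}(v) and \eqref{eq:s1} give
\[
J^*Jx\approx\mathbf g\,\Phi(\mathbf PZ^*)\,Zx\approx\mathbf g\,\Pi(\mathbf PZ^*Zx)\approx\mathbf g\,\Pi x\approx x.
\]
This is the first bound in \eqref{eq:b}. For the second, take a unit $X\in E$ and $x$ as in \eqref{eq:s2}. Then $JJ^*X\approx J(J^*Jx)J^*\approx JxJ^*\approx X$.

\emph{Step 4: the residual.} Since $J=J\mathbf P$, we have $A_iJ-JB_i=(\partial_iJ)\mathbf P$. By the Leibniz rule,
\[
(A_iJ-JB_i)x=\Big(\big(\partial_i\Phi(Zx)\big)\,\mathbf g+\Phi(Z\mathbf P)\,x^0\,\partial_i\mathbf g\Big)\mathbf P.
\]
The squared Frobenius norms of the first terms sum to at most $\D(\Phi(Zx))\le\ep\fn x^2$, by \eqref{eq:Phi}. Those of the second terms sum to at most
\[
\sum_{j,l}|x_{jl}|^2\,\D(g_{\alpha(l)})\le C\ep\fn x^2,
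\]
by Lemma \ref{lem:flat}. This proves \eqref{eq:a}.

\emph{Step 5: the dimension.} For unit $x\in\cA$, \eqref{eq:b} gives $J^*(JxJ^*)J\approx x$. So $\fn{JxJ^*}\ge1-C\eta$. By \eqref{eq:c}, the map $x\mapsto\Pi(JxJ^*)$ is then injective, and no unit vector of $E$ is orthogonal to its range. Hence $\dim\cA=k$.
\end{proof}

\begin{remark}\label{rem:opt}
The bound \eqref{eq:a} has optimal order on every instance. Let $\cA'$ be any $*$-algebra of dimension $k'$ commuting with Hermitian matrices $B_i'$. Let $J'$ be a contraction such that, for all $x\in\cA'$,
\[
\fn{J'xJ'^*}\ge\tfrac12\fn x,\qquad\sum_i\fn{R_ix}^2\le\rho\fn x^2,\qquad R_i:=A_iJ'-J'B_i'.
\]
Then $[A_i,J'xJ'^*]=R_ixJ'^*-J'xR_i^*$, and the Courant--Fischer theorem gives $\mu_{k'}\le16\rho$. In particular, every decomposition with an algebra of dimension greater than $k$ has $\rho\ge\mu_{k+1}/16$.
\end{remark}

\subsection{Orthogonalization and sharpness}

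For $n'\ge n$, we regard $M_n$ as the upper left corner of $M_{n'}$. Linear maps on $M_n$ are extended by zero on the orthogonal complement.

\begin{theorem}\label{thm:alg}
Under the assumptions of Theorem \ref{thm:main}, we have $|\dim\cK-n|\le C\ep n$. Let $n'=\max\{n,\dim\cK\}$. There is an isometry $U:\cK\to\C^{n'}$ such that the $k$-dimensional $*$-algebra $\cB=U\cA U^*\subset M_{n'}$ satisfies
\begin{equation}\label{eq:alg}
\|\Pi-\Pi_{\cB}\|\le C\sqrt\ep.
\end{equation}
Moreover, with $\Lambda=\|\sum_iA_i^2\|$, all $x\in\cA$ satisfy
\begin{equation}\label{eq:U}
\fn{(U-J)x}\le C\sqrt\ep\,\fn x,\qquad\sum_i\fn{(A_iU-UB_i)x}^2\le C\Lambda\ep\fn x^2.
\end{equation}
\end{theorem}

\begin{proof}
Take $x=I$ and $X=I$ in \eqref{eq:b}. This gives $\dim\ker J\le C\ep\dim\cK$ and $\dim\ker J^*\le C\ep n$, and hence the first claim.

View $J$ as a map into $\C^{n'}$, and write $J=U|J|$ with $U$ an isometry. Since $0\preceq|J|\preceq I$,
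\[
\fn{(U-J)x}=\fn{(I-|J|)x}\le\fn{(I-J^*J)x}.
\]
This proves the first bound in \eqref{eq:U}, and so $UxU^*\approx JxJ^*$ for unit $x$. By \eqref{eq:c}, every unit vector of either of the spaces $\cB$ and $E$ is within $C\eta$ of the other space. This is \eqref{eq:alg}.

For the last bound, the residuals of $U$ and $J$ differ by $A_i(U-J)x-(U-J)xB_i$. Now use \eqref{eq:a}, together with $\sum_iB_i^2\preceq\Lambda I$ and $\mu_k\le\ep\|\Delta\|\le4\Lambda\ep$.
\end{proof}

We will use the following elementary fact twice. Suppose that $v$ is a unit vector and that $vv^*$ is within $\theta<1/4$ of a $*$-algebra $\cB$. Then
\begin{equation}\label{eq:rankone}
uu^*\in\cB\quad\text{for a unit vector $u$ with}\quad\|u-v\|\le C\theta.
\end{equation}
Indeed, the Hermitian matrix $\Pi_{\cB}(vv^*)$ has exactly one eigenvalue above $1/2$, by Weyl's inequality. Its spectral projection lies in $\cB$ and is within $C\theta$ of $vv^*$.

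\begin{proposition}\label{prop:sharp}
There is an absolute constant $c>0$ with the following property. For every $n\ge3$, there are real symmetric $n\times n$ matrices with $\ep=1/n$ at $k=n+1$ such that every $*$-subalgebra $\cB\subset M_{n'}$, $n'\ge n$, satisfies $\|\Pi-\Pi_{\cB}\|\ge c\sqrt\ep$. If $n'=n$, then $\|\Pi-\Pi_{\cB}\|\ge c$.
\end{proposition}

\begin{proof}
Let $v_0,\dots,v_n\in\mathbb R^n$ be the vertices of a regular simplex: $\|v_i\|=1$, $\ip{v_i}{v_j}=-1/n$ for $i\ne j$, and $\sum_iv_i=0$. Put $A_i=v_iv_i^*$. Then $\sum_iA_i=\frac{n+1}nI$, and
\[
\Delta X=\frac{2(n+1)}nX-2\sum_i\ip{A_i}XA_i.
\]
The Gram matrix of the $A_i$ has the eigenvalue $1+1/n$ once and the eigenvalue $1-1/n^2$ with multiplicity $n$. Hence
\[
E=\operatorname{span}\{A_i\},\qquad\mu_{n+1}=2(n+1)/n^2,\qquad\mu_{n+2}=2(n+1)/n.
\]

Suppose that $\theta=\|\Pi-\Pi_{\cB}\|$ is below a small absolute constant. By \eqref{eq:rankone}, $\cB$ contains projections $u_iu_i^*$ with $\|u_i-v_i\|\le C\theta$. If $\ip{u_i}{u_j}\ne0$ for some $i\ne j$, then $u_iu_j^*\in\cB$, and so $v_iv_j^*$ is within $C\theta$ of $E$. This is impossible, since
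\[
\fn{\Pi(v_iv_j^*)}^2\le\frac{2n^{-2}+(n-1)n^{-4}}{1-n^{-2}}\le\frac12.
\]
Thus $u_0,\dots,u_n$ are orthonormal, and $n'\ge n+1$. Finally, $\sqrt{n+1}=\|\sum_i(u_i-v_i)\|\le C(n+1)\theta$, which gives $\theta\ge c/\sqrt n$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Approximate common eigenvectors}

The blocks of size one account for all small values of the vector-wise objective \eqref{eq:L}.

\begin{corollary}\label{cor:vjd}
Assume \eqref{eq:gap}, with $\ep_0$ a sufficiently small absolute constant.
\begin{enumerate}[(i)]
\item Suppose $n_\alpha=1$, so that the $B_{i,\alpha}$ are real numbers. Then every unit vector $y\in\C^{d_\alpha}\subset\cK$ satisfies
\[
\sum_i\|(A_i-B_{i,\alpha})Jy\|^2\le C\mu_k,\qquad\|J^*Jy-y\|\le C\sqrt\ep.
\]
\item Every unit vector $v$ with $\mathcal L(v)\le\ep_0\mu_{k+1}$ lies within $C\big(\sqrt{\mathcal L(v)/\mu_{k+1}}+\sqrt\ep\big)$ of such a vector $Jy$.
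\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $x=yy^*$ in Theorem \ref{thm:main}. For (ii), note that $\dist(vv^*,E)^2\le2\mathcal L(v)/\mu_{k+1}$. By \eqref{eq:alg} and \eqref{eq:rankone}, there is a projection $uu^*\in\cB$ with $u$ at the stated distance from $v$. A rank-one projection in $\cA$ belongs to a summand with $n_\alpha=1$. Hence $u=Uy$ with $y$ as in (i), and $\|Uy-Jy\|\le C\sqrt\ep$ by \eqref{eq:U}.
\end{proof}

The second bound in (i) controls the sum of the squared overlaps of $Jy$ with all other blocks. It is therefore stronger than pairwise almost orthogonality.

The perturbation model of \cite{LLY} leads to an eigengap. Suppose that a commuting family has at least two distinct joint eigenvalues, and that any two distinct ones are at distance at least $\delta$. Add a Hermitian perturbation $(N_i)$ with $\sum_i\|N_i\|^2\le\sigma^2$, and let $k$ be the dimension of the unperturbed commutant. Weyl's inequality for singular values gives $\sqrt{\mu_k}\le2\sigma$ and $\sqrt{\mu_{k+1}}\ge\delta-2\sigma$. So \eqref{eq:gap} holds once $\sigma/\delta$ is below an absolute constant.

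\subsection{Almost idempotent channels}

For a $*$-subalgebra $\cB$, the projection $\Pi_{\cB}$ is the conditional expectation onto $\cB$, which is completely positive and idempotent. We write $\|\cdot\|_{2\to2}$ for the norm induced by the Frobenius norm.

\begin{corollary}\label{cor:chan}
Let $\Psi:M_n\to M_n$ be unital, trace preserving and completely positive, with $\|\Psi^2-\Psi\|_{2\to2}\le\delta$. Then there is a $*$-subalgebra $\cB\subset M_{n'}$, with $n\le n'\le(1+C\delta)n$, such that $\|\Psi-\Pi_{\cB}\|_{2\to2}\le C\sqrt\delta$.
\end{corollary}

\begin{proof}
We may assume that $\delta$ is small. The map $\Psi$ is a contraction in the Frobenius norm; let $\Psi^\dagger$ be its adjoint. For $Y=\Psi X$ with $\fn X=1$,
\begin{equation}\label{eq:chan}
\fn{\Psi^\dagger Y-Y}^2\le2\operatorname{Re}\ip Y{Y-\Psi Y}\le2\delta.
\end{equation}
So $\Psi$ is within $\sqrt{2\delta}$ of the self-adjoint map $\Psi^\dagger\Psi$, and hence also of $H=(\Psi+\Psi^\dagger)/2$. It follows that $\|H^2-H\|_{2\to2}\le C\sqrt\delta$. Therefore $\|\Psi-\Pi\|_{2\to2}\le C\sqrt\delta$, where $\Pi$ is the spectral projection of $H$ for $[1/2,1]$. Let $k$ be its rank. If $k=n^2$, take $\cB=M_n$.

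Otherwise, note that $\Delta=I-H$ has the form \eqref{eq:Delta}: the $A_i$ are the Hermitian real and imaginary parts of the Kraus operators of $\Psi$, divided by $\sqrt2$. Clearly $\mu_{k+1}\ge1/2$. The space $\Psi(\ran\Pi)$ has dimension $k$, and on it $\ip Y{\Delta Y}\le2\delta\fn Y^2$ by \eqref{eq:chan}. Thus $\mu_k\le2\delta$, and Theorem \ref{thm:alg} applies.
\end{proof}

If $\Psi=\Psi^\dagger$, then $\|\Psi^2-\Psi\|_{2\to2}$ is a spectral radius. It is then at most the completely bounded norm used in \cite{Kit}. The channel $X\mapsto\frac n{n+1}\sum_iA_iXA_i$ built from Proposition \ref{prop:sharp} shows that the exponent in Corollary \ref{cor:chan} is optimal.

\subsection{Approximate representations of Kazhdan groups}

Kun \cite{Kun} proved that a sofic approximation of a group with property (T) is essentially a disjoint union of expanders. The next statement is an analogue for unitary matrices that satisfy the relations approximately in the operator norm. Here the eigengap is automatic.

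\begin{corollary}\label{cor:T}
Let $\Gamma$ be a group with property {\rm(T)} and a finite symmetric generating set $\Sigma$. There are a finite set of relators of $\Gamma$ and constants $\delta_\Gamma,C_\Gamma>0$ with the following property. Let $u_s\in M_n$, $s\in\Sigma$, be unitaries with $u_{s^{-1}}=u_s^*$, and suppose that $\|r(u)-I\|\le\delta\le\delta_\Gamma$ for each of these relators $r$. Then there is a $*$-subalgebra $\cB\subset M_{n'}$, with $n\le n'\le(1+C_\Gamma\delta)n$, such that for all $b\in\cB$ and $X\in M_n$,
\[
\sum_s\fn{[u_s,b]}^2\le C_\Gamma\delta\fn b^2,\qquad
\dist(X,\cB)^2\le C_\Gamma\Big(\sum_s\fn{[u_s,X]}^2+\delta\fn X^2\Big).
\]
\end{corollary}

\begin{proof}
Let $\Delta_\Gamma=\sum_s(1-s)\in\mathbb R[\Gamma]$. By Ozawa's theorem \cite{Oz}, property (T) implies
\[
\Delta_\Gamma^2-\lambda\Delta_\Gamma=\sum_j\zeta_j^*\zeta_j
\]
for some $\lambda>0$ and finitely many $\zeta_j\in\mathbb R[\Gamma]$. Verifying this identity uses finitely many relators, which we take as our set. The unitary operators $\operatorname{Ad}u_s$ on $M_n$ satisfy each of them up to $2\delta$ in norm. Hence $\Delta=\sum_s(I-\operatorname{Ad}u_s)$ satisfies $\Delta^2-\lambda\Delta\succeq-C_\Gamma\delta$. For small $\delta$, every eigenvalue of $\Delta$ is thus at most $C_\Gamma\delta$ or at least $\lambda/2$.

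As in the previous proof, $\Delta$ has the form \eqref{eq:Delta}, and $\D(X)=\frac12\sum_s\fn{[u_s,X]}^2$. If all eigenvalues are small, take $\cB=M_n$. Otherwise apply Theorem \ref{thm:alg} at the gap. Both inequalities hold with $E$ in place of $\cB$, and \eqref{eq:alg} transfers them to $\cB$.
\end{proof}

\section{Conclusion}

We have shown that a sufficiently large constant ratio between two consecutive eigenvalues of the double commutator forces an approximate Artin--Wedderburn decomposition. The number of low eigenvalues is exactly the dimension of the algebra, the constants are absolute, and the residual has optimal order. The decomposition is computed by finding almost orthogonal blocks one at a time and applying a Procrustes step after each of them. Under the eigengap condition, the vector-wise approach thus extends to any number of matrices with commutators of any size.

Several restrictions remain. The theorem says nothing when $\Delta$ has no gap, so it does not contain Lin's theorem. We work over $\C$, and real input may give complex blocks. We have not computed $\ep_0$ and $C$ or analyzed rounding errors. Algorithm 1 diagonalizes a matrix of order $n^2$ and has not been implemented. A version that only applies $\Delta$ to matrices would be of practical interest.

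\begin{thebibliography}{99}\small
\bibitem{AY} H. Araki, S. Yamagami, An inequality for Hilbert--Schmidt norm, Comm. Math. Phys. 81 (1981) 89--96.
\bibitem{CS} J.-F. Cardoso, A. Souloumiac, Blind beamforming for non-Gaussian signals, IEE Proc. F 140 (1993) 362--370.
\bibitem{Dav} K. R. Davidson, Almost commuting Hermitian matrices, Math. Scand. 56 (1985) 222--240.
\bibitem{GH} W. T. Gowers, O. Hatami, Inverse and stability theorems for approximate representations of finite groups, Sb. Math. 208 (2017) 1784--1817.
\bibitem{HK} H. He, D. Kressner, Randomized joint diagonalization of symmetric matrices, SIAM J. Matrix Anal. Appl. 45 (2024); arXiv:2212.07248.
\bibitem{KS} I. Kachkovskiy, Y. Safarov, Distance to normal elements in $C^*$-algebras of real rank zero, J. Amer. Math. Soc. 29 (2016) 61--80.
\bibitem{Kit} A. Kitaev, Almost-idempotent quantum channels and approximate $C^*$-algebras, arXiv:2405.02434.
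\bibitem{Kun} G. Kun, On sofic approximations of property (T) groups, arXiv:1606.04471.
\bibitem{LOT} J. R. Lee, S. Oveis Gharan, L. Trevisan, Multi-way spectral partitioning and higher-order Cheeger inequalities, J. ACM 61 (2014); arXiv:1111.1055.
\bibitem{LLY} B. Li, J. Lu, Z. Yu, Vector-wise joint diagonalization of almost commuting matrices, arXiv:2205.15519.
\bibitem{Lin} H. Lin, Almost commuting selfadjoint matrices and applications, Fields Inst. Commun. 13 (1997) 193--233.
\bibitem{MGLG} K. Macieszczak, M. Gu\c{t}\u{a}, I. Lesanovsky, J. P. Garrahan, Towards a theory of metastability in open quantum dynamics, Phys. Rev. Lett. 116 (2016) 240404.
\bibitem{MM} T. Maehara, K. Murota, Algorithm for error-controlled simultaneous block-diagonalization of matrices, SIAM J. Matrix Anal. Appl. 32 (2011) 605--620.
\bibitem{MKKK} K. Murota, Y. Kanno, M. Kojima, S. Kojima, A numerical algorithm for block-diagonal decomposition of matrix $*$-algebras with application to semidefinite programming, Jpn. J. Ind. Appl. Math. 27 (2010) 125--160.
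\bibitem{Oz} N. Ozawa, Noncommutative real algebraic geometry of Kazhdan's property (T), J. Inst. Math. Jussieu 15 (2016) 85--90.
\end{thebibliography}

\end{document}
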